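# One Cut per Token: Elementary Proofs of the Meeting Bound for Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should the energy of attention be quadratic in the context length $T$? Bergach answers with the *meeting bound*, in a model that charges for holding bits and for moving them. The bound has two forms, and we prove each directly from the definitions.

The first concerns deterministic machines with volatile storage that compute exact attention, answer each token before taking the next, and never re-read the input. We replace its communication-complexity proof by a count of machine states. The keys need only be distinct, provided the number format can hold a large enough multiple of each. On random binary values the floor is $(\frac12-o(1))\,dT^2$ times the cost of holding one bit for the least time between tokens, in every dimension $d\ge1$.

The second form assumes that every step reads $\kappa$ separate bits for each past token and that recomputation has a minimum price per bit. We replace its potential-function proof by one cut between consecutive steps. The same cut gives the capacity form of the bound.

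## 1 Introduction

An attention head of dimension 128, with a context of $2^{17}$ tokens, has seen about seventeen million value entries. The next query may ask about any of them. Bergach [1] turns this into a lower bound on energy. His model charges *rent* for each bit held and *fare* for each bit moved. His main result is that exact causal attention pays a bill quadratic in the context length, both on streaming machines [1, Theorem 3] and in what he calls $\kappa$-atomic executions [1, Theorem 4].

The two existing proofs use different machinery. The streaming proof follows Haris and Onak [2]. It takes nearly orthogonal keys from the Johnson–Lindenstrauss lemma, turns the machine into a one-way protocol with prefix-free messages, and applies a distributional lower bound for the Index problem. The atomic proof goes through a serving lemma, whose potential function tracks pending charges and unfinished recomputations across six kinds of transition.

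We cut the execution once per token and count what must cross the cut.

### 1.1 Results

- **The streaming floor (Section 3).** On an exact deterministic streaming machine, two different histories of binary values cannot lead to the same state. Among the tokens where they differ, take the one with the longest key and query a multiple of that key. The two outputs then differ. Counting short states finishes the proof. It uses no near-orthogonality, protocol, entropy or coding. It also supplies the constant $\frac12$ and drops the hypothesis $d\ge C_u\log T$ of [1].

- **The atomic floor (Section 4).** In a $\kappa$-atomic execution, a bit needed at a step either sat in fast storage through the preceding gap or had to arrive there again. Adding these costs gives the meeting bound and its capacity form in one inequality, with no potential function.

- **Approximate outputs (Appendix A).** After its Theorem 3, [1] remarks that the streaming floor extends to randomized approximation. Counting proves this too, with a smaller constant, when $d\ge4$, the keys are suitably separated (as those of [1] are), and each value is read before the next token.

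### 1.2 What is and is not claimed

The model and the two bounds are Bergach's. Our contribution is the proofs and the sharpenings that come with them. We invoke no lemma of [1] and no outside theorem. The individual ideas are classical, and Section 5 credits them. We do not treat the results of [1] on sorting, scrypt or ring machines.

## 2 The Model

**Informally.** The input and the output lie on tapes that cost nothing to keep. Everything else the machine knows, including its place in its program, lies in cells that pay rent. We recall the parts of [1, Section 2] that we need.

**Definition 1 (Executions and machines).** There is a read-only input tape, a write-only output tape, and a set of working levels made of one-bit cells. A cell in use is *live*. An execution is a finite sequence of transitions of three kinds:

- a *hold* lets time pass, reads and writes nothing, and leaves every bit at its level;
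- a *move* copies a bit across a boundary, input words crossing whole;
- a *fire* performs an operation and may free cells.

Only holds take time. A live bit at level $\ell$ costs $p_\ell$ per unit time, and a move across boundary $\ell$ costs $c_\ell$. The energy of an execution satisfies

$$E\ \ge\ \text{energy of the fires}+\text{rent}+\text{fare}. \tag{1}$$

Storage is *volatile* if $p_{\min}=\min_\ell p_\ell>0$.

A live cell is *raw* if it holds an input bit that has not been overwritten, and *computed* otherwise. The contents of the computed cells, in a fixed order, form the *computed string*. A *machine* obeys three rules.

1. The computed string starts independent of the input. It determines which cells are computed and which transition comes next. During a hold it also determines which cells are raw and which input words they hold.
2. Only fires pass information from raw cells to computed cells, and output is written from computed cells.
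3. A fire reads an input word no sooner than time $\tau_0$ after the word crosses into working storage.

The *snapshot* of a hold is the pair (computed string, string of raw contents) at its end. Its total length is the number of live bits. By rule 1, **a snapshot and the input words that cross after it determine the rest of the run**. There are $(\ell+1)2^\ell$ pairs of binary strings of total length $\ell$, so for every integer $a\ge1$,

$$\#\{\text{snapshots of length}<a\}\ \le\ a\,2^a. \tag{2}$$

**Definition 2 (Streaming attention).** The input is a stream of tokens $(q_t,k_t,v_t)\in(\mathbb R^d)^3$, for $t=1,\dots,T$, in a finite number format containing $0$ and $1$. Each token has its own words. Causal attention is

$$y_t=\frac{\sum_{j\le t}e^{\langle q_t,k_j\rangle}\,v_j}{\sum_{j\le t}e^{\langle q_t,k_j\rangle}} .$$

A machine is *exact* if the string it writes as output $t$ determines $y_t$. It is *streaming* if, on every input, each token word crosses exactly once, and token $t+1$ begins to cross only after output $t$ is finished.

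For $t<T$, *phase $t$* runs from the first crossing of token $t$ to the first crossing of token $t+1$. Let $\Delta t$ be the least duration of a phase on any input.

We make two conventions explicit. First, output $t$ is written after token $t$ begins to cross. The proof in [1] relies on this when it reads an answer from the resumed machine. Second, a word holding part of $v_t$ can be altered so as to change $v_t$ and nothing else. This holds in fixed point, and whenever each number lies within one word. We use it only to show that values are read on time, which [1] takes for granted.

## 3 The Streaming Floor: Different Pasts Need Different States

**Theorem 1.** *Let $d\ge1$ and $T\ge3$. Fix any queries and any distinct keys $k_1,\dots,k_T$, and let $\delta$ be the least distance between two keys. Suppose the number format can hold $\lambda k_1,\dots,\lambda k_T$ for some $\lambda\ge 2\ln T/\delta^2$. Draw the values independently and uniformly from $\{0,1\}^d$, and put $r=\lceil3\log_2(dT)\rceil$.*

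*Then every exact deterministic streaming machine with volatile storage has $\Delta t\ge\tau_0$. In expectation, and also with probability at least $1-1/T$, it pays*

$$E\ \ge\ p_{\min}\,\Delta t\left[d\binom{T-1}{2}-(r+1)T\right].$$

*The bracket is $(\frac12-o(1))\,dT^2$ as $T\to\infty$, uniformly in $d$.*

**Proof.**

*1. Values are read on time.* The weight of $v_i$ in $y_i$ is positive, so changing $v_i$ alone changes $y_i$. Hence every word holding part of $v_i$ crosses before output $i$ is finished: otherwise we could alter that word without altering the output. For the same reason, by rule 2, some fire reads such a word before output $i$ is finished. Rule 3 then gives $\Delta t\ge\tau_0$.

We may assume $\Delta t>0$. Let $L_t$ be the least number of live bits during a hold of phase $t$. The phases are disjoint, so (1) gives

$$E\ \ge\ p_{\min}\,\Delta t\sum_{t=1}^{T-1}L_t. \tag{3}$$

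*2. The snapshot determines the past.* Fix $t<T$ and $v_t,\dots,v_T$. For a *history* $x=(v_1,\dots,v_{t-1})$, let $s(x)$ be the snapshot of the first hold of phase $t$ that attains $L_t$. We claim that $s$ is injective.

Suppose $s(x)=s(x')$ and that $D=\{j<t:v_j\ne v'_j\}$ is nonempty. Choose $i\in D$ with $\|k_i\|$ largest. For every other $j\in D$,

$$\langle k_i,k_i-k_j\rangle=\tfrac12\left(\|k_i\|^2-\|k_j\|^2+\|k_i-k_j\|^2\right)\ \ge\ \delta^2/2 .$$

Replace $q_{t+1}$ by $\lambda k_i$ in both streams. Both runs still reach the common snapshot, since no word of token $t+1$ has crossed by then. The two tapes differ only in words holding parts of $v_1,\dots,v_{t-1}$. By step 1 these words have already crossed, and they never cross again. So the two runs write the same output $t+1$.

The two values of $y_{t+1}$ are therefore equal, and they have the same denominator. Subtracting the numerators and dividing by $e^{\lambda\langle k_i,k_i\rangle}$ gives

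$$\sum_{j\in D}e^{-\lambda\langle k_i,\,k_i-k_j\rangle}\,(v_j-v'_j)=0 .$$

Look at a coordinate in which $v_i$ and $v'_i$ differ. The term $j=i$ is $\pm1$. There are fewer than $T$ other terms, each of absolute value at most $e^{-\lambda\delta^2/2}\le1/T$. This is a contradiction.

*3. Few snapshots are short.* Put $m=(t-1)d$. The $2^m$ histories are equally likely and have distinct snapshots. By (2),

$$\Pr[L_t<m-r]\ \le\ m\,2^{-r}\ \le\ (dT)^{-2},$$

the event being empty when $m\le r$. This holds for every choice of $v_t,\dots,v_T$, and so it holds unconditionally. Thus $\mathbb E L_t\ge m-r-1$. By a union bound, with probability at least $1-1/T$ we also have $L_t\ge(t-1)d-r$ for all $t<T$. Substitute into (3) and use $\sum_{t=1}^{T-1}(t-1)=\binom{T-1}{2}$. ∎

**In words.** Tokens on which two histories agree cancel, so a query has to single out only one of the remaining tokens. The longest remaining key can always be singled out, which is why the keys need no design. Fixing the current token's value in advance lets us cut anywhere in the phase, even while that token is half read.

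**Recovering the original statement.** Theorem 3 of [1] asserts $\mathbb E E\ge p_{\min}\Delta t\,\Omega(dT^2)$ for $d\ge C_u\log T$. Its distribution has zero queries, uniform binary values, and keys satisfying $\|k_i\|^2\ge1-\varepsilon$ and $\langle k_i,k_j\rangle\le\varepsilon$ for $i\ne j$, where $\varepsilon=0.1$. Such keys have $\delta^2\ge2(1-2\varepsilon)$. The multiplier $\lambda=2\ln T/(1-2\varepsilon)$ used in [1, 2] therefore meets our condition. So Theorem 1 covers that distribution and asks no more of the number format. The theorem's closing clause, which converts expected live counts into energy, is the expectation of (3).

**The numbers.** Take $T=2^{17}$ and $d=128$. Let the keys be all sign vectors on 17 coordinates, padded with zeros. Then $\delta=2$, the multiplier $\lambda=6$ suffices, and the bracket exceeds $1.09\times10^{12}$. With the constants of [1], namely $0.1$ to $1$ pW per bit and $\Delta t=20$ ms, the floor is about 2 to 22 mJ. In [1] this figure is an extrapolation, because its keys need $d$ in the thousands. For exact streaming machines it now follows at $d=128$.

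## 4 The Atomic Floor: A Bit Stays or Arrives

The second form allows re-reading and restricts the algorithm instead. There are two levels. Operations fire at level 0, which has capacity $S_0$ and hold power $p_0$, and the fare into it is $c_0$. The next definition lists what we use from [1, Definition 2], including the labeling hypotheses that it imports.

**Definition 3 ($\kappa$-atomic execution).** The execution has steps $1,\dots,T$ in order. The *gap* from the last operation of one step to the first operation of the next lasts at least $\Delta t$. (In this section $\Delta t$ denotes this inter-step time.) Cells carry labels subject to three conditions.

1. Each token has a *representation* of at least $\kappa$ bits, created during its own step. A cell holds at most one bit of one representation.
2. Step $t$ reads, at level 0, every bit of the representations of tokens $1,\dots,t-1$.
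3. After creation, a representation bit is placed in a level-0 cell only by a move, by a *copy* fire that reads the same bit at level 0, or by the last fire of a *recomputation route*. Routes are disjoint sets of fires. Each dissipates at least $\gamma_{\rm rc}$ for every representation bit it writes.

**Theorem 2.** *Put $c=\min(c_0,\gamma_{\rm rc})$, $\gamma=\min(c,\,p_0\Delta t)$ and $z^+=\max(z,0)$. Every $\kappa$-atomic execution pays*

$$E\ \ge\ \kappa\,\frac{T(T-1)}2\,\gamma\ +\ (c-\gamma)\sum_{t=1}^{T-1}(\kappa t-S_0)^+ .$$

*The bound counts only rent, fare and the fires of routes. The energy of all other operations is additional.*

**Proof.** Select $\kappa$ bits of each representation, and call a bit *present* when some level-0 cell holds it. Fix $t<T$. Step $t+1$ reads the $\kappa t$ selected bits of tokens $1,\dots,t$.

Let $h_t$ of these bits be present in every state of the gap after step $t$. They occupy distinct cells. So $h_t\le\min(\kappa t,S_0)$, and the gap costs at least $h_t\,p_0\Delta t$ in rent.

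Each of the other $\kappa t-h_t$ bits is absent at some point of the gap and present when it is read. Some transition after the end of step $t$, and no later than the end of step $t+1$, therefore takes it from absent to present. That transition is not its creation, which came earlier. Nor is it a copy, which needs the bit to be present already. So it is a move or a write by a route, and we charge it $c$.

These stretches of the execution are disjoint for different $t$. Hence no rent, no move and no bit written by a route is charged twice. A move is charged at most $c_0$, and a route at most $\gamma_{\rm rc}$ times the number of bits it writes. By (1),

$$E\ \ge\ \sum_{t=1}^{T-1}\big[h_t\,\gamma+(\kappa t-h_t)\,c\big]=\sum_{t=1}^{T-1}\big[\kappa t\,\gamma+(\kappa t-h_t)(c-\gamma)\big].$$

Finally, $\kappa t-h_t\ge(\kappa t-S_0)^+$. ∎

The first term of Theorem 2 is Theorem 4 of [1], with the same constant and the same separation from the meetings' own arithmetic. The second term gives its Corollary 3.

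**Corollary 1 (Capacity form).** *If $m=\lceil S_0/\kappa\rceil\le T$, then every $\kappa$-atomic execution pays $E\ge c\,\kappa\,(T-m)(T-m-1)/2$, whatever $\Delta t$ is.*

**Proof.** Since $\kappa t\ge(\kappa t-S_0)^+\ge\kappa(t-m)^+$, the bound of Theorem 2 is at least $c\,\kappa\sum_{t=1}^{T-1}(t-m)^+$. ∎

**In words.** We add up the bill after the execution has ended. By then every route has finished, so it does not matter when a route began or how routes were interleaved. There is no running balance to maintain.

**Remark (The serving lemma).** The same two cases prove [1, Lemma 1], although we did not need it. Under the same rules for cells, copies and routes, cut the life of each labeled bit at its creation and at each read other than a copy. On a piece of duration $g$, the bit is either present throughout and pays $p_0g$, or it arrives and pays at least $c$. The pieces belonging to one bit share no hold or arrival, and different bits occupy different cells. So these charges add.

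## 5 Related Work

*Energy.* The closest work is [1]. The alternative of keeping, fetching or recomputing a bit is stated there, both as the serving lemma and as an informal explanation of it. Section 4 makes that explanation a proof. Cutting an execution into segments and counting what must enter each one is the method of Hong and Kung [3]. Weighing memory rent against a miss is also the ski-rental view of caching [4].

*Space for attention.* Haris and Onak [2] proved the $\Omega(Td)$ space bound behind the streaming floor. From them we take binary values and the use of a scaled key as a query. They credit the scaling to Keles et al. Nearly orthogonal vectors were used earlier for index lookup by Bhattamishra et al. [5]. Recent lower bounds for approximate attention with bounded norms also reduce from Index [6, 7]. They concern a different regime, since Theorem 1 needs exact outputs and queries that grow as the keys crowd together.

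*Distinguishing histories.* Separating two pasts by a common continuation is the Myhill–Nerode argument [8]. Counting short descriptions is the basic step of the incompressibility method [9]. Isolating a dominant term is a textbook proof that distinct exponentials are linearly independent. Jenkinson Alvarez [10] and He and Yu [11] use that independence to bound the dimension of continuous exact attention states with distinct keys. Step 2 of our proof is a quantitative version for binary values, applied to the snapshots of a machine.

## 6 Open Problems

(1) **Re-reading.** What floor holds for machines that may re-read tokens, without an atomicity hypothesis? Streams with zero queries seem unsuitable, because a running sum answers them. (2) **Approximation.** What is the best constant in Proposition 1? We have not tried to optimize it.

## 7 Conclusion

Both forms of the meeting bound come from one cut per token. On an exact streaming machine, the state at the cut must distinguish all earlier value histories. In an atomic execution, every earlier representation must stay through the cut or arrive again. Either way the cut at token $t$ has a cost linear in $t$, and summing over the tokens gives the square.

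## References

[1] M. A. Bergach. The Price of Remembering: A Calibrated Energy Law for Computation. arXiv:2609.00744, 2026.

[2] T. Haris and K. Onak. Compression Barriers for Autoregressive Transformers. arXiv:2502.15955, 2025.

[3] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[4] R. Kumar, T. Lipcon, M. Purohit and T. Sarlos. Linear Elastic Caching via Ski Rental. *CIDR*, 2025.

[5] S. Bhattamishra, M. Hahn, P. Blunsom and V. Kanade. Separations in the Representational Capabilities of Transformers and Recurrent Architectures. arXiv:2406.09347, 2024.

[6] E. Liberty, A. Andoni and E. Kleiner. Nearly Optimal Attention Coresets. arXiv:2605.05602, 2026.

[7] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards Tight Bounds for Streaming Attention. arXiv:2606.07205, 2026.

[8] A. Nerode. Linear automaton transformations. *Proc. Amer. Math. Soc.* 9, 1958.

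[9] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer, 3rd edition, 2008.

[10] R. Jenkinson Alvarez. Prediction Is Not a Sufficient Memory State. arXiv:2610.13881, 2026.

[11] J. He and D. Yu. Append-Observational Geometry and Nonlinear Widths of Softmax Attention States. arXiv:2611.38381, 2026.

## Appendix A. Randomized and Approximate Machines

A randomized machine reads its coins from the input tape, and $\Delta t$ is now a minimum over coins as well. Step 1 of Theorem 1 used exactness to show that values are read on time. Here we assume this instead. The argument in [1] also assumes it, by treating only the current token as partly unread.

**Proposition 1.** *Let $d\ge4$ and $0\le\eta<1$. Fix any queries. Fix keys and a multiplier $\lambda$ such that the format holds every $\lambda k_i$ and*

$$\lambda\langle k_i,k_i-k_j\rangle\ \ge\ \ln\frac{2T}{1-\eta}\qquad\text{for all } i\ne j.$$

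*Consider a randomized streaming machine with volatile storage in which all of $v_i$ crosses before token $i+1$ begins to cross. Suppose that on every stream each output is, with probability at least $9/10$, correct in all coordinates to within a factor $1\pm\eta$. Then on independent uniform binary values,*

$$\mathbb E E\ \ge\ p_{\min}\,\Delta t\left[\frac d{16}\binom{T-1}2-T\right].$$

The keys and multiplier of [1] satisfy the hypothesis once $T\ge2/(1-\eta)$.

**Proof.** Assume $\Delta t>0$. Fix $t<T$ and $v_t,\dots,v_T$, and put $n=t-1$ and $m=nd$. By (3) it suffices to show $\mathbb E L_t\ge m/16-1$, so assume $m\ge16$.

For $i\le n$, run the machine with $q_{t+1}$ replaced by $\lambda k_i$. Let $g_i\in\{0,1\}^d$ mark the coordinates of output $t+1$ that exceed $\theta=(1-\eta^2)/2$. The tokens other than $i$ have total softmax weight less than $(1-\eta)/2$. So a coordinate of $y_{t+1}$ is below $(1-\eta)/2$ where $v_i$ is $0$, and above $(1+\eta)/2$ where $v_i$ is $1$. A correct approximation is then below or above $\theta$ respectively. Hence $\Pr[g_i\ne v_i]\le1/10$. By Markov's inequality, the probability that more than half of the $g_i$ are wrong is at most $1/5$.

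Now fix the coins. As in step 2 of Theorem 1, no word of the history crosses after the snapshot $s(x)$, so the list $(g_1,\dots,g_n)$ is a function of $s(x)$. One list is right in at least half its places for at most $2^n2^{m/2}\le2^{3m/4}$ histories.

Put $a=\lfloor m/8\rfloor-1\ge1$. By (2), at most $4^a\le2^{m/4}/4$ snapshots are shorter than $a$. So at most a quarter of the $2^m$ histories have both $L_t<a$ and a list that is at least half right.

Averaging over the coins gives $\Pr[L_t<a]\le\frac15+\frac14<\frac12$. Therefore $\mathbb E L_t\ge a/2\ge m/16-1$. ∎
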